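# When Biased Natural Actor-Critics Have an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted natural actor-critics that weight states by their undiscounted frequencies are often read as average reward algorithms. We ask in which Markov decision processes (MDPs) they optimize any objective at all, meaning one function of the policy that serves for every parameterization. For finite irreducible MDPs, an exact critic and vanishing step sizes, we prove that there are only two cases. Either they follow the exact natural gradient direction of a smooth objective, or no nonconstant continuous function is nondecreasing under all parameterizations. At any fixed discount factor, almost every MDP with at least three states and two actions per state is of the second kind. In almost every such MDP the algorithms can be made to follow *any* path of policies arbitrarily closely, using a parameterization with one parameter fewer than the tabular one.

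## 1. Introduction

Thomas (2012) showed that popular natural actor-critics are biased for the discounted objective, and gave a condition under which they are unbiased for the average reward. When that condition fails, they could still be unbiased for some third objective. We show that this happens: in a task of retrying jobs until they succeed, they maximize a geometric mean. We then give a necessary and sufficient condition for an objective to exist, and determine exactly which transition functions satisfy it for more than a null set of rewards.

Failure of the condition has strong consequences. In almost every MDP with at least three states, a suitable parameterization leads the biased algorithms from a nearly best policy to a nearly worst one. As the discount factor $\gamma$ approaches one, this remains possible with smoothness and Fisher information bounds that do not depend on $\gamma$. The descent then takes time of order $(1-\gamma)^{-2}$, and this order is optimal.

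All results concern finite irreducible MDPs and the exact update in continuous time. In the negative results the MDP is given, and we construct the parameterization.

## 2. Problem

An MDP has $N$ states, each with a finite set of at least two actions. Action $a$ in state $s$ has reward $\mathcal R^a_s$ and next-state distribution $\mathcal P^a_s$, a row vector. Unless stated otherwise, $\gamma\in(0,1)$. "Almost every" refers to Lebesgue measure on these data, with the state and action sets fixed.

The policies form a product of simplices $\Pi$, of dimension $D$, with relative interior $\Pi^\circ$. We assume that every $\pi\in\Pi$ induces an irreducible chain. Suppressing the dependence on $\pi$, we write $P$ for its transition matrix, $r$ for its reward vector and $\rho$ for its stationary distribution. Its average reward is $J=\rho r$, and its discounted value functions are $V$ and $Q$. All of these are rational in $\pi$, without poles on $\Pi$.

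The Fisher inner product of two changes $\xi,\eta$ to a policy is
$$\langle\xi,\eta\rangle=\sum_{s,a}\rho_s\,\frac{\xi(s,a)\,\eta(s,a)}{\pi(s,a)} .$$
The biased policy gradient is the one-form
$$\omega=\sum_s\rho_s\alpha_s,\qquad \alpha_s=\sum_aQ(s,a)\,d\pi(s,a). \tag{1}$$
If $\omega$ vanishes at some $\pi\in\Pi$, then each $Q(s,\cdot)$ is constant, so all policies have the same $V$. We exclude this trivial case, in which the algorithms never move.

A *parameterization* is a smooth map $\mu$ from an open subset of $\mathbb R^n$ to $\Pi^\circ$ whose derivative $\mu'$ is injective, so that its Fisher matrix is nonsingular. With an exact critic, the biased algorithms compute the vector $w$ that satisfies
$$\langle\mu'w,\mu'v\rangle=\omega(\mu'v)\quad\text{for all }v\in\mathbb R^n. \tag{2}$$
This is Equation 16 of Thomas (2012). A *run* is a solution of $\dot\theta=w(\theta)$. Normalizing $w$ changes only its speed. A run *follows* a path $p:[0,1]\to\Pi$ to within $\epsilon$ if, after an increasing change of time, its policy stays within distance $\epsilon$ of $p$.

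Thomas's Equation 19 asks that the gradient of $J$ be a positive multiple of the biased gradient. We ask whether some function $\Phi$ on $\Pi^\circ$ satisfies
$$d\Phi=k\,\omega\quad\text{for a function }k>0. \tag{3}$$
If so, then for every $\mu$ the natural gradient of $\Phi\circ\mu$ is $kw$.

## 3. Biased Policy Gradient

Baxter & Bartlett (2001) and Kakade (2001) studied $\omega$ as an approximation to $dJ$ that improves as $\gamma\to1$. Kakade (2002) introduced the natural policy gradient, and Peters & Schaal (2008) built actor-critics on it. After Thomas (2012) identified their bias, his analysis was cited as grounds for treating such updates as average reward methods (Haarnoja et al., 2018).

Nota & Thomas (2020) constructed episodic MDPs in which the biased update is not a gradient, or leads to a pessimal policy. As their revised version notes, this does not settle the case of natural gradients or continuing tasks, and an update can increase an objective without being its gradient. Wang et al. (2025) proved global convergence for tabular policies, and approximate stationarity for smooth parameterizations when $\gamma$ is near one.

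We need two identities from this literature. Differentiating the Bellman equation gives $dV=(I-\gamma P)^{-1}\alpha$, and hence Thomas's Lemma 1:
$$\omega=(1-\gamma)\,\rho\,dV. \tag{4}$$
Let $G_\gamma=(I-\gamma(P-\mathbf 1\rho))^{-1}$ and $h=G_\gamma r$. Then $V=h+\gamma J\mathbf 1/(1-\gamma)$ and $\rho h=J$, so
$$\omega=dJ-(1-\gamma)\sigma,\qquad \sigma=\sum_sh_s\,d\rho_s. \tag{5}$$
Thomas's sufficient condition, his Equation 11, is $\sigma=0$. We define
$$\Omega=-\,\omega\wedge d\sigma,\qquad\text{so that}\qquad\omega\wedge d\omega=(1-\gamma)\,\Omega .$$
The forms $\omega$, $\sigma$ and $\Omega$ are rational in $(\pi,\gamma)$, without poles on $\Pi\times[0,1]$. In particular they are defined at $\gamma=1$. We call the MDP *integrable* if $\Omega$ vanishes identically.

We use two classical theorems about a nowhere-zero one-form $\omega$ (see Montgomery, 2002).

- **Frobenius.** If $\omega\wedge d\omega=0$, then Equation 3 has a solution near each point.
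- **Chow and Rashevskii.** Call a vector field $Y$ *neutral* if $\omega(Y)=0$. Suppose that the neutral fields and their iterated Lie brackets span the tangent space throughout a connected open set. Then any two points of the set are joined within it by finitely many arcs of neutral fields.

The link between integrability and reachability is due to Carathéodory (1909). It has a counterpart in consumer theory (Debreu, 1972; Hurwicz & Richter, 1979). Our task is to obtain a global objective, to realize curves as runs, and to decide which MDPs fall in which case.

## 4. Finding $\Phi$

Consider first an MDP whose states are types of job. Action $a$ completes a job of type $s$ with probability $\lambda(s,a)\in(0,1)$, after which a new type is drawn from a positive distribution $\nu$. Thus
$$\mathcal P^a_s=(1-\lambda(s,a))\,e_s+\lambda(s,a)\,\nu,$$
where $e_s$ is a unit row vector. Let $\mathcal R^a_s=m_s+c\,\lambda(s,a)$, and put
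$$\lambda_s=\sum_a\pi(s,a)\lambda(s,a),\qquad \ell_s=1-\gamma+\gamma\lambda_s,\qquad \phi_s=\lambda_s/\ell_s .$$
Then $\rho_s=H\nu_s/\lambda_s$, where $H=(\sum_s\nu_s/\lambda_s)^{-1}$. Writing $v=\nu V$, we have $\ell_sV_s=m_s+\lambda_s(c+\gamma v)$ and $\alpha_s=(c+\gamma v-\gamma V_s)\,d\lambda_s$. Therefore
$$\omega=H\sum_s\big[(1-\gamma)(c+\gamma v)-\gamma m_s\big]\frac{\nu_s\,d\lambda_s}{\lambda_s\ell_s}. \tag{6}$$

Suppose that each completed job pays one unit, so that $m=0$ and $c=1$. Equation 6 becomes
$$\omega=H(1+\gamma v)\;d\sum_s\nu_s\log\phi_s .$$
The biased algorithms therefore ascend the $\nu$-weighted *geometric* mean of the $\phi_s$. The discounted return $v$ is an increasing function of their *arithmetic* mean, and the average reward $H$ is an increasing function of their *harmonic* mean.

Every integrable MDP has such an objective.

**Theorem 1.** *If the MDP is integrable, then Equation 3 has a smooth solution on all of $\Pi^\circ$.*

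*Proof.* Let $W(s,a)=\pi(s,a)(Q(s,a)-V_s)$. Then $\langle W,\cdot\rangle=\omega$, so $W$ is the tabular update and $\omega(W)>0$ on $\Pi^\circ$. Its flow $T_t$ exists in $\Pi^\circ$ for all real $t$, because $\log\pi$ has bounded derivative along it. The vector $V$ is nondecreasing along the flow, since $\alpha_s(W)\ge0$.

Let $\pi^*$ be a discounted-optimal policy, with stationary distribution $\rho^*$ and value $V^*$. Following the potential argument of Agarwal et al. (2021), put
$$K(\pi)=\sum_s\rho^*_s\,\mathrm{KL}\big(\pi^*(s,\cdot)\,\|\,\pi(s,\cdot)\big).$$
Along the flow,
$$\dot K=-\sum_{s,a}\rho_s^*\pi^*(s,a)\,(Q(s,a)-V_s)=-(1-\gamma)\rho^*(V^*-V)\le0. \tag{7}$$
Since $K\ge0$, every orbit has $V\to V^*$.

Pull $\omega$ back to $\Pi^\circ\times\mathbb R$ by the map $(\pi,t)\mapsto T_t\pi$. The resulting form $\hat\omega$ is positive on $\partial_t$ and satisfies $\hat\omega\wedge d\hat\omega=0$. Its maximal integral hypersurfaces, or *leaves*, are thus locally graphs over $\Pi^\circ$. We claim that every smooth path $\pi_u$ in $\Pi^\circ$ lifts, in its entirety, to the leaf through any point above $\pi_0$.

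The lift $t(u)$ solves a scalar differential equation, so it can fail to exist only if $t(u)\to\pm\infty$ as $u\uparrow u_0$ for some $u_0$. Negating the rewards reverses the flow, so we may assume that $t(u)\to+\infty$.

Let $\pi^*$ be a limit point of $T_t\pi_{u_0}$ as $t\to\infty$. It is optimal. The corresponding $K$ becomes arbitrarily small on this orbit, and it increases on no orbit. By continuous dependence on initial conditions,
$$T_t\pi_u\to\pi^*\quad\text{as }(u,t)\to(u_0,\infty). \tag{8}$$

The rational form $\omega$ is nonzero and satisfies $\omega\wedge d\omega=0$ near $\pi^*$ in the affine hull of $\Pi$. Let $\varphi$ solve Equation 3 near a closed ball $B$ centered at $\pi^*$. The curve $T_{t(u)}\pi_u$ is tangent to $\ker\omega$ and converges to $\pi^*$, so eventually $\varphi=\varphi(\pi^*)$ on it.

By Equation 8, the forward orbit of a late point of this curve stays in $B$. Along that orbit $\varphi$ strictly increases. It therefore accumulates at an optimal policy $\pi^{**}\in B$ with $\varphi(\pi^{**})>\varphi(\pi^*)$. But the optimal policies form a convex set on which $V$ is constant. By Equation 4, $\varphi$ is constant on the segment from $\pi^*$ to $\pi^{**}$. This contradiction proves the claim.

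Each leaf is consequently a covering of the convex set $\Pi^\circ$, and hence a graph over it. Fix a reference policy, and let $\hat\Phi(\pi,t)$ be the height above that policy of the leaf through $(\pi,t)$. This function is obtained by solving a scalar differential equation along a segment, so it is smooth and $\partial_t\hat\Phi>0$. It is constant on leaves, so $d\hat\Phi$ is a positive multiple of $\hat\omega$. Take $\Phi(\pi)=\hat\Phi(\pi,0)$. ∎

## 5. Paths

We now turn to MDPs that are not integrable. The approximation in the next proof is familiar from contact topology (Geiges, 2008).

**Lemma 1.** *Let $U\subset\Pi^\circ$ be an open set on which the neutral fields and their brackets span the tangent space. Let $p$ be a continuous path in $U$, let $\epsilon>0$, and let $1\le n<D$. Then some injective $n$-parameter parameterization has a run that follows $p$ to within $\epsilon$.*

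*Proof.* The hypothesis forces $D\ge3$. Cut $p$ into pieces that lie in small balls in $U$, and apply the Chow–Rashevskii theorem in each ball. This gives a chain of arcs of neutral fields $Y_1,\dots,Y_m$ that stays close to $p$.

Replace each $Y_i$ by $Y_i+\delta W$, keeping the travel times. For small $\delta>0$, the resulting piecewise smooth curve $c$ is still close to $p$, and
$$\omega(c')>0 .$$
This condition is open, and it is convex in $c'$, so it survives smoothing by convolution.

By general position (Hirsch, 1976), a $C^1$-small perturbation makes $c$ an embedding with $c'$ nowhere parallel to $W$. Here we use $D\ge3$: curves are then generically embedded, and being parallel to $W$ has codimension $D-1\ge2$. Extend $c$ slightly past its ends.

The Fisher-orthogonal complement of $c'$ and $W$ is a vector bundle of rank $D-2$ over an interval. Choose independent smooth sections $E_2,\dots,E_n$, and set
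$$\mu(\theta)=c(\theta_1)+\sum_{i=2}^n\theta_iE_i(\theta_1).$$
On a thin box around the first axis, $\mu$ is an embedding into $\Pi^\circ$. On that axis we have $\langle c',E_i\rangle=0$ and $\omega(E_i)=\langle W,E_i\rangle=0$. Equation 2 then gives
$$w=\big(\omega(c')/\langle c',c'\rangle,\,0,\dots,0\big),$$
so a run traverses $c$. ∎

**Theorem 2.** *Suppose that the MDP is not integrable, and let $1\le n<D$. A continuous function on $\Pi^\circ$ that is nondecreasing along all runs of all $n$-parameter parameterizations is constant.*

*Proof.* For neutral fields, $\omega([Y,Y'])=-d\omega(Y,Y')$. Where $\Omega\ne0$, the form $d\omega$ does not vanish on $\ker\omega$, so Lemma 1 applies to $U=\{\Omega\ne0\}$. Following paths in both directions shows that the function is constant on each component of $U$.

The set $U$ is dense and semialgebraic, so it has finitely many components (Bochnak et al., 1998). By continuity the function takes finitely many values on the connected set $\Pi^\circ$. It is therefore constant. ∎

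Theorems 1 and 2 establish the dichotomy. To follow arbitrary paths we must also cross the set $\{\Omega=0\}$, which may separate $\Pi^\circ$.

Suppose that $N\ge3$. For $s=1,2,3$, let $\partial_s$ be the constant vector field that moves probability from the first action of state $s$ to the second. Put
$$f=\Omega(\partial_1,\partial_2,\partial_3),\qquad X=\omega(\partial_1)\,\partial_2-\omega(\partial_2)\,\partial_1 .$$
The field $X$ is neutral.

**Lemma 2.** *Let $N\ge3$ and fix $\gamma\in(0,1]$. For almost every MDP, the semialgebraic set $\Sigma=\{\pi\in\Pi^\circ:f=Xf=0\}$ has dimension at most $D-2$.*

The proof is in the appendix.

**Theorem 3.** *Let $N\ge3$ and fix $\gamma\in(0,1)$. Almost every MDP has the following property. For every continuous path $p$ in $\Pi$, every $\epsilon>0$ and every $1\le n<D$, some injective $n$-parameter parameterization has a run that follows $p$ to within $\epsilon$.*

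*Proof.* Since $\Sigma$ has codimension at least two, $p$ can be approximated by a path in $\Pi^\circ\setminus\Sigma$. It remains to check the hypothesis of Lemma 1 on this set.

Suppose that all brackets of neutral fields lie in $\ker\omega$ at $\pi$. Then $d\omega$ vanishes on $\ker\omega$ at $\pi$. Let $Z=[Y,Y']$ with $Y$ and $Y'$ neutral. At $\pi$, the function $\omega(Z)$ vanishes, and so does
$$X\omega(Z)=d\omega(X,Z)+\omega([X,Z]).$$
Split each $\partial_s$ into a neutral field and a multiple of $W$. This expresses $f$ as a combination of such functions $\omega(Z)$, with smooth coefficients. Hence $f=Xf=0$ at $\pi$, that is, $\pi\in\Sigma$. ∎

The restriction $n<D$ is necessary. When $n=D$, every run is an orbit of $W$, along which $V$ never decreases.

If actions may be duplicated, a one-parameter Gibbs policy suffices. Take the curve $c:[0,1]\to\Pi^\circ$ from the proof of Lemma 1. Replace each action $a$ by identical copies $(a,0),\dots,(a,m)$, and let
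$$\mu_\theta(s,(a,i))\;\propto\;\binom mi\,c(i/m)(s,a)\;e^{i\theta}.$$
Summing over copies gives the Bernstein polynomial $c_m(\tau)$ of $c$, where $\tau=1/(1+e^{-\theta})$. The Fisher information is $m\tau(1-\tau)$, so $w=\omega(c_m'(\tau))/m$. Since $c_m\to c$ in $C^1$, this is bounded below by a positive constant when $m$ is large. The summed policy of *every* run then converges to $c(1)$, which can be chosen nearly pessimal while $c(0)$ is nearly optimal.

## 6. Integrable MDPs

We next compute $\Omega$. Call a tangent vector $\xi$ *local to $x$* if it changes the policy only at state $x$, and write $\Delta_\xi=\sum_a\xi(x,a)\mathcal P^a_x$. Differentiating $\rho P=\rho$ gives $d\rho(\xi)=\rho_x\Delta_\xi G_1$ (Schweitzer, 1968).

Define one-forms $b_s$ by $\rho_sb_s=(d\rho\,G_\gamma)_s$. They do not depend on the rewards, and
$$\big(\rho_sb_s(\xi)\big)_s=\rho_x\,\Delta_\xi G_1G_\gamma,\qquad\sum_s\rho_sb_s=0. \tag{9}$$
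On row vectors with zero sum, $G_\gamma$ acts invertibly, and for $\gamma<1$ it agrees with $(I-\gamma P)^{-1}$. Equation 4 therefore gives
$$d\omega=(1-\gamma)\sum_sb_s\wedge\rho_s\alpha_s .$$
Let $\xi,\eta,\zeta$ be local to states $x,y,z$, which need not be distinct. Expanding the wedge product yields
$$\begin{aligned}\Omega(\xi,\eta,\zeta)={}&(b_y-b_z)(\xi)\,\omega(\eta)\,\omega(\zeta)+(b_z-b_x)(\eta)\,\omega(\zeta)\,\omega(\xi)\\&+(b_x-b_y)(\zeta)\,\omega(\xi)\,\omega(\eta).\end{aligned}\tag{10}$$
By continuity this also holds at $\gamma=1$.

Call a state *controlling* if its actions do not all have the same next-state distribution.

**Theorem 4.** *Let $N\ge3$, and fix the transition function and $\gamma\in(0,1)$.*

*(a) Every reward function gives an integrable MDP in each of two cases:*

- *No state is controlling.*
- *Exactly one state $x$ is controlling, it has two actions, and the difference of their next-state distributions is parallel to $e_x-\rho$ under every policy.*

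*In all other cases, the reward functions that give an integrable MDP form a null set.*

*(b) Suppose that some state has three actions with affinely independent next-state distributions. Suppose also that, under some policy, no $Q(s,\cdot)$ is constant. Then the MDP is not integrable.*

*Proof.* (a) Since $\Omega$ is quadratic in the rewards, the integrable rewards form either the whole space or a null set. Suppose that they form the whole space.

At a fixed policy, the rewards can be chosen to make $Q$, and hence $\omega$, arbitrary. For linearly independent $\xi,\eta,\zeta$, each of the three coefficients in Equation 10 must then vanish. So if $\xi$ is local to $x$, the number $b_y(\xi)$ is the same for all $y\ne x$.

If $x$ has three or more actions, we may also take $\eta$ local to $x$. All the $b_y(\xi)$ are then equal, and Equation 9 gives $\Delta_\xi=0$. Hence a controlling state $x$ has two actions.

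Let $\Delta\neq0$ be the difference of their next-state distributions. By Equation 9, $\Delta G_1G_\gamma$ is parallel to $e_x-\rho$. Equivalently,
$$e_x(I-\gamma P)(I-P)\in\mathbb R\Delta\quad\text{for every policy.}$$
Differentiating this vector along the change of policy at $x$ gives
$$-\gamma\Delta(I-P)-(1-\gamma P_{xx})\Delta,$$
which must also lie in $\mathbb R\Delta$. Thus $\Delta$ is a left eigenvector of $P$, and so of $G_1$ and $G_\gamma$. It follows that $\Delta$ is parallel to $e_x-\rho$ under every policy.

Suppose that a second state $y$ is controlling, and let $z$ be a third state. The conclusion at $x$ makes $\rho_y/\rho_z$ independent of the policy. The conclusion at $y$ shows that changing the policy there moves $\rho$ by a nonzero multiple of $e_y-\rho$, which changes that ratio. So at most one state is controlling.

Conversely, if no state is controlling, then every $b_s$ is zero. In the second case, $\rho$ stays on the line $e_x+\mathbb R\Delta$, so $\Delta G_1\in\mathbb R\Delta$. Then $\Delta$ is a left eigenvector of $P$, and $\Delta G_1G_\gamma$ is parallel to $e_x-\rho$. In both cases, all coefficients in Equation 10 vanish on independent local vectors.

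(b) Work at the given policy, and let $x$ be the given state. On vectors local to $x$, the map $\xi\mapsto\Delta_\xi$ has rank at least two. So some such $\xi$ has $\omega(\xi)=0$ and $\Delta_\xi\ne0$. By Equation 9, there are states $y,z$ with $b_y(\xi)\ne b_z(\xi)$. Choose $\eta$ and $\zeta$ local to them with $\omega(\eta)\omega(\zeta)\ne0$. Equation 10 gives $\Omega(\xi,\eta,\zeta)\ne0$. ∎

The second case of (a) does occur. An example is the job MDP with $\lambda(s,a)$ equal to one constant in all states but one, that state having two actions.

## 7. Analysis of Large Discount Factors

By Equation 5, the bias vanishes as $\gamma\to1$. One might therefore expect the parameterizations of Theorem 3 to have to become irregular in this limit. For a descent from best to worst, they do not. Let $J_{\max}$ and $J_{\min}$ be the extreme values of $J$ on $\Pi$.

**Theorem 5.** *Let $N\ge3$. For almost every MDP and every $\eta>0$, there are $C<\infty$ and $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$ there is a parameterization $\mu:\mathbb R\to\Pi^\circ$ such that:*

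1. *For all $\theta$, every action probability and the Fisher information are at least $1/C$, and $|\mu'|,|\mu''|\le C$.*
2. *Some run goes from $J\ge J_{\max}-\eta$ to $J\le J_{\min}+\eta$ in time at most $C(1-\gamma)^{-2}$.*

*Proof.* Take an MDP that satisfies the conclusion of Lemma 2 at $\gamma=1$, and assume that $\eta$ is small. Write $\sigma_1$ for $\sigma$ at $\gamma=1$, and put $\varepsilon=1-\gamma$.

The state-action frequencies $\rho_s\pi(s,a)$ identify $\Pi^\circ$ with the relative interior of a convex polytope, on which $J$ is linear (Puterman, 1994). Choose affine coordinates $(y,j)$ on it with $j=J$. The slices of constant $j$ are convex and have dimension $D-1\ge2$.

At $\gamma=1$ we have $\Omega=-dJ\wedge d\sigma_1$, and $X$ is tangent to the slices. If $d\sigma_1$ restricted to zero on a slice, that slice would lie in $\Sigma$, contrary to Lemma 2. By Stokes' theorem, every slice thus contains an oriented circle with $\oint\sigma_1<0$. The inequality persists when the circle is translated to nearby levels.

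By compactness, there are $\delta>0$, levels
$$J_{\max}-\eta=j_0>j_1>\dots>j_m=J_{\min}+\eta,$$
and circles $y_1,\dots,y_m$, each traversed at constant speed with period one, with the following property. For all $j$ in a neighborhood of $[j_i,j_{i-1}]$, the loop $(y_i,j)$ lies in $\Pi^\circ$ and has $\oint\sigma_1\le-3\delta$. Within the slice at $j_i$, choose an immersed arc that leads smoothly from $y_i$ to $y_{i+1}$. None of these choices depends on $\gamma$.

We now define $\mu(\theta)=(y(\theta),j(\theta))$, starting at $j=j_0$. Let $y$ go around $y_1$ until a lap ends with $j\le j_1$. It then takes the connecting arc, goes around $y_2$, and so on. Let $j$ solve $\omega(\mu')=\varepsilon\delta$, which by Equation 5 reads
$$j'=\varepsilon\big(\delta+\sigma(\mu')\big).$$
For small $\varepsilon$ this equation can be solved for $j'$, and $j'=O(\varepsilon)$. A connecting arc therefore changes $j$ by $O(\varepsilon)$, while a lap changes it by
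$$\varepsilon\Big(\delta+\oint\sigma_1\Big)+O(\varepsilon^2)\le-\varepsilon\delta .$$

The curve thus reaches $j_m$ after $O(1/\varepsilon)$ laps, and it stays in a compact subset of $\Pi^\circ$ that does not depend on $\gamma$. Extend it to $\mathbb R$ by continuing around the first and last circles, cutting $j'$ off smoothly over one lap.

Only finitely many circles and arcs are used. So the first two derivatives of $\mu$ are uniformly bounded, and $|\mu'|$ is uniformly bounded below. This gives the first claim. During the descent, $\dot\theta=\varepsilon\delta/\langle\mu',\mu'\rangle$, which gives the second. ∎

The order of this time is optimal. Along any run of any parameterization, Equations 2 and 5 give
$$\dot J=\langle\dot\pi,\dot\pi\rangle+(1-\gamma)\,\sigma(\dot\pi)\ge-\tfrac14(1-\gamma)^2\|\sigma\|_*^2,$$
where $\|\cdot\|_*$ is the dual Fisher norm. For a fixed MDP this norm is bounded uniformly in $\pi$ and $\gamma$, because $\langle\xi,\xi\rangle\ge(\min_s\rho_s)|\xi|^2$.

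The unbiased discounted algorithms cannot descend in this way. They never decrease $d_0V$, where $d_0$ is the initial distribution, and
$$(1-\gamma)\,d_0V=J+(1-\gamma)(d_0h-J).$$
So they lose only $O(1-\gamma)$ of average reward, under any parameterization and over any length of time.

## 8. Discussion and Conclusion

The three-form $\Omega$ decides whether biased natural actor-critics have an objective. When it vanishes, they follow the natural gradient direction of a function $\Phi$, which need not be a function of either the average or the discounted reward. Otherwise no nonconstant continuous measure of performance is preserved or improved under all parameterizations. With three or more states the second case is typical. When $\gamma$ is near one, the unbiased discounted algorithms then protect the average reward better, in the worst case over parameterizations, than the biased ones do.

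Our parameterizations depend on the MDP and on $\gamma$. The results rule out guarantees that rest only on the number of parameters or on local regularity bounds. They do not show that a particular architecture will fail. They are also consistent with the stationarity bounds of Wang et al. (2025), since the true gradient is $O(1-\gamma)$ throughout the descent in Theorem 5.

Theorem 4 does not list every integrable MDP, because special rewards can be integrable when almost all others are not. The job MDP is an example. A complete list of these exceptions and their objectives remains open.

## Appendix: Proof of Lemma 2

We may assume that all transition probabilities are positive. We show that the set $\{f=Xf=0\}$ has codimension at least two in the space of triples $(\mathcal P,\mathcal R,\pi)$. The lemma then follows from the dimension formula for fibers of semialgebraic sets (Bochnak et al., 1998).

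**Coordinates.** Let $a_s$ be the first action of state $s$. For $a\ne a_s$, put
$$\Delta_{sa}=\mathcal P^a_s-\mathcal P^{a_s}_s,\qquad q_{sa}=\mathcal R^a_s-\mathcal R^{a_s}_s+\gamma\Delta_{sa}h,$$
and let $z=(\pi,P,r)$. The map $(\mathcal P,\mathcal R,\pi)\mapsto(z,\Delta,q)$ is a rational diffeomorphism onto an open set, with rational inverse. In these coordinates $f$ and $Xf$ are polynomials in $(\Delta,q)$. Their coefficients are rational in $z$ and have no poles on the domain.

**Irreducibility.** By Equation 10,
$$f=\kappa_1u_2u_3+\kappa_2u_3u_1+\kappa_3u_1u_2,$$
where $u_s=\omega(\partial_s)$, $\kappa_1=(b_2-b_3)(\partial_1)$, and $\kappa_2,\kappa_3$ are defined cyclically. Each $u_s$ is $\rho_s$ times a coordinate of $q$. By Equation 9, each $\kappa_s$ is a nonzero linear function of the corresponding $\Delta_{sa}$.

For every $z$, these six linear forms are therefore independent, and $f$ is a nonzero polynomial. It is linear in the $\kappa_s$ with coefficients that have no common factor. Hence it is irreducible over the field $\mathbb R(z)$.

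**A point where $f=0$ and $Xf\ne0$.** Take the job MDP of Section 4 with $c=0$, $m_1=1$ and all other $m_s=0$. In each state, give the first two actions different completion probabilities. Put
$$S=\sum_s\frac{\nu_s}{\ell_s},\qquad g=\frac{\nu_1}{\ell_1S}\in(0,1),\qquad\chi_s=\frac{\nu_s\,d\lambda_s}{\lambda_s\ell_s}.$$
For $\gamma<1$ we have $(1-\gamma)v=g$, so Equation 6 becomes
$$\omega=\gamma H\Big(g\sum_s\chi_s-\chi_1\Big).$$
In particular, $u_1u_2u_3\ne0$.

The forms $\chi_s$ are closed, and up to a multiple of $\chi_1$,
$$dg=\frac{\gamma g}{S}\sum_{s\ne1}\phi_s\chi_s .$$
Hence $\omega\wedge d\omega=-\gamma^2H^2\,\chi_1\wedge dg\wedge\sum_s\chi_s$. Using $\phi_2-\phi_3=(1-\gamma)(\lambda_2-\lambda_3)/(\ell_2\ell_3)$, we obtain
$$f=-\frac{\gamma^3H^2g}{S\,\ell_2\ell_3}\;\chi_1(\partial_1)\,\chi_2(\partial_2)\,\chi_3(\partial_3)\;(\lambda_2-\lambda_3).$$
The formulas for $\omega$ and $f$ extend to $\gamma=1$ by continuity.

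Choose the completion probabilities and an interior policy so that $\lambda_2=\lambda_3$. There $f=0$, while $X(\lambda_2-\lambda_3)=u_1\,\partial_2\lambda_2\ne0$. So $Xf\ne0$.

**Conclusion.** Suppose that $f$ divided $Xf$ over $\mathbb R(z)$. Then $Xf$ would vanish on $\{f=0\}$ for a dense set of $z$. At the point just constructed $u_2u_3\ne0$, so for all nearby $z$ we can restore $f=0$ by adjusting $\kappa_1$ slightly. Continuity would give $Xf=0$ at that point, a contradiction.

Thus $f$ and $Xf$ are coprime over $\mathbb R(z)$. After denominators are cleared, their greatest common divisor is a nonzero polynomial $p(z)$ in $z$ alone. At a common zero of $f$ and $Xf$, either two coprime polynomials vanish, or $p(z)=0$ and $f=0$. The first condition has codimension at least two. So does the second, because $f$ is a nonzero polynomial in $(\Delta,q)$ for every $z$. ∎
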